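# Near-Optimal Central and Local Edge Differentially Private Truss Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The truss decomposition applies $k$-core peeling to triangles. The trussness $\tau(e)$ of an edge is the largest $t$ such that $e$ lies in a subgraph whose edges are each in at least $t$ of its triangles. Core numbers can be released with logarithmic error under edge differential privacy, with or without a trusted curator. We show that for trussness the two models are exponentially far apart.

In the central model, we give an exponential-time, purely $\varepsilon$-private algorithm that estimates every $\tau(e)$ within $O(\sqrt{\tau(e)\Lambda}+\Lambda)$, where $\Lambda=\ln^2(n)/\varepsilon$. It yields a $(1+\eta)$-approximation with additive error $O(\Lambda/\eta)$. Under pure privacy this is optimal up to a constant whenever $\Lambda/\eta^2\le n^{1/10}$. The algorithm comes from a general mechanism that privatizes, with relative error, any adaptive computation made of sums of bounded functions of adjacency lists.

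In the local model, on graphs of degeneracy $d$ (above a constant) and maximum degree $\Delta$, additive error $\Omega(\min\{d,\sqrt\Delta\})$ is necessary for every multiplicative factor and any number of rounds. Polynomial-time algorithms match this bound up to polylogarithmic factors for constant $\varepsilon$. They have multiplicative factor $3+\eta$ under pure privacy and factor $1$ under approximate privacy.

## 1 Introduction

Core numbers and triangle counts are two standard measures of how tightly a network is connected. The *truss decomposition* [4] combines them: it repeatedly discards edges that lie in few triangles, and so ranks each relationship by the cohesion of the community around it. These values are sensitive. In a contact network, a pair of trussness $t$ is known to share at least $t$ contacts.

Differential privacy for graphs is studied in the **central model**, where a trusted curator holds the graph, and under **local edge differential privacy (LEDP)**, where each node randomizes its own messages. Mundra, Papamanthou, Shun, and Liu [19] give LEDP algorithms for both ingredients of the truss decomposition, with errors that adapt to the maximum degree $\Delta$ and the degeneracy $d$. Their work suggests two questions. Can private peeling and private triangle counting be combined? Does low degeneracy still help when they are?

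The techniques for core numbers do not carry over. They rely on the fact that an edge changes only two degrees, whereas an edge can change the number of common neighbors of $2(n-2)$ pairs.

We answer both questions. Throughout, $\varepsilon,\eta\in(0,1]$ and $\Lambda=\ln^2(n)/\varepsilon$. Our contributions are as follows (see Table 1).

- **A general relative-error mechanism (Theorem 3.2).** Suppose an algorithm adaptively asks polynomially many queries $\sum_w q_w(N(w))$, where each $q_w$ is an arbitrary $[0,1]$-valued function of an adjacency list. We simulate it under pure central privacy, in exponential time, answering a query of value $v$ within $O(\sqrt{v\Lambda}+\Lambda)$.
- **Optimal central truss decomposition (Theorems 3.3 and 5.2).** We estimate every trussness within $O(\sqrt{\tau\Lambda}+\Lambda)$. Under pure privacy, both terms are necessary when $\tau,\Lambda\le n^{1/10}$. The upper bound extends to $(r,r+1)$-nucleus decompositions for every fixed $r$.
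- **A local lower bound for every approximation factor (Theorem 5.4).** For $\delta\le n^{-1/2}$ and $d$ above a constant, every $(\varepsilon,\delta)$-LEDP algorithm has additive error $\Omega(\min\{d,\sqrt\Delta\})$. This is $\Omega(\sqrt n)$ on general graphs. When $\Delta\ge d^2$, no local algorithm beats the all-zero output by more than a constant factor in the worst case.
- **Polynomial-time algorithms (Theorem 4.2).** Two LEDP algorithms match the local lower bound up to $\mathrm{poly}(\log n,1/\varepsilon)$ factors, for inverse-polynomial $\delta$ where approximate privacy is used. With a curator and approximate privacy, a private low out-degree ordering reduces the additive error to $\widetilde O(\sqrt d)$ at factor $3+\eta$.

| Problem and model | Factor | Additive error | Lower bound |
|---|---|---|---|
| Core, central or local | $1$ | $O(\log(n)/\varepsilon)$ [5] | $\Omega(\log n)$ [14] |
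| Truss, central, pure (exponential time) | $1+\eta$ | $O(\Lambda/\eta)$ | $\Omega(\Lambda/\eta)$ |
| Truss, local, pure | $3+\eta$ | $\widetilde O(\min\{d,\sqrt\Delta\})$ | $\Omega(\min\{d,\sqrt\Delta\})$ |
| Truss, local, approximate | $1$ | $\widetilde O(\min\{d,\sqrt\Delta\})$ | $\Omega(\min\{d,\sqrt\Delta\})$ |

*Table 1: The truss rows are proved here. The lower bounds hold in the parameter ranges of Theorems 5.2 and 5.4.*

### 1.1 Related Work

Dhulipala et al. [6] introduced private core decomposition and low out-degree orderings, and [5, 14, 19] improved the error. Locally private triangle and subgraph counting is studied in [3, 7, 15, 16, 19]. Those works estimate total counts, whereas peeling needs a count for every pair in a changing subgraph. We know of no earlier private truss decomposition with worst-case error guarantees. Nucleus decompositions are due to Sarıyüce et al. [21]. The batched peeling in Section 4 follows non-private approximate peeling [22].

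Our central mechanism uses the exponential mechanism [18], tempered posterior sampling [23], and the exponential updates of private multiplicative weights [12]. Ghazi et al. [9] obtain relative error for linear queries under approximate privacy. Nikolov and Ullman [20] asked for the square-root rate for linear queries under pure privacy, and we understand that Fitzsimons [8] has obtained it. We claim no priority for linear queries. Those bounds grow polynomially with the logarithm of the universe size, which is $n$ when a record is an adjacency list. Ours grows only logarithmically with the record length, because it protects single bits of a record, as in per-attribute privacy [10]. The central lower bound embeds a standard packing argument [13].

McGregor et al. [17] show that two private parties need additive error $\widetilde\Omega(\sqrt N)$ to estimate the intersection size of subsets of $[N]$. Their hard instances have intersections of size $\Theta(N)$, so they do not exclude multiplicative approximations. We prove that *disjoint* sets cannot be told from sets sharing $c\sqrt N$ elements. The way we isolate a coordinate comes from information complexity, in particular from Hadar et al. [11], who compare against independent inputs.

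## 2 Preliminaries

The input is a graph $G=(V,E)$ with $V=[n]$, at least one edge, and adjacency matrix $A$. Its degeneracy $d$ is the largest minimum degree of a subgraph. *With high probability (whp)* means with probability at least $1-n^{-c}$ for any desired constant $c$. The notation $\widetilde O$ hides factors polynomial in $\log n$ and $1/\varepsilon$, and in $\log(1/\delta)$ when $\delta>0$.

**Definition 2.1 (Edge DP).** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-edge DP if $\Pr[\mathcal M(G)\in S]\le e^\varepsilon\Pr[\mathcal M(G')\in S]+\delta$ for all events $S$ and all $G,G'$ differing in one edge. Privacy is *pure* if $\delta=0$.

**Definition 2.2 (LEDP, after [6]).** Nodes post messages on a public board over finitely many rounds. A node's messages depend only on its adjacency list, its private coins, and the board. The protocol is $(\varepsilon,\delta)$-LEDP if its transcript, including public coins, is $(\varepsilon,\delta)$-edge DP.

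Nodes may keep state between rounds. Since their coins are independent, the probability of a transcript $\pi$ factors as
$$\Pr[\pi\mid G]=\prod_{v}p_v(\pi,N(v)).\tag{1}$$
For continuous messages, read densities in place of probabilities.

### 2.1 Privacy Tools

We use composition, post-processing, group privacy, and the Laplace and Gaussian mechanisms. Debiased *randomized response (RR)* with parameter $\varepsilon_0\le1$ releases independent unbiased estimates $\hat A_{vw}$ of magnitude $O(1/\varepsilon_0)$.

**Lemma 2.3 (Private multiplicative weights, PMW [12]).** Consider a list of $L$ items from a universe of size $O(n)$. There is a polynomial-time interactive mechanism, $(\varepsilon,\delta)$-DP under replacement of one item, that answers $\mathrm{poly}(n)$ adaptively chosen queries $\sum_{w\in\text{list}}q(w)$ with $|q|\le1$. Whp, every answer has error $\widetilde O(\sqrt L)$.

We apply this lemma to neighbor lists truncated, or padded with a dummy item, to a public length. One edge then replaces at most one item of a list.

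**Lemma 2.4 (Private ordering [6, Theorem 3.2]).** There is an $O(\log^2 n)$-round $\varepsilon$-LEDP algorithm that publishes an ordering in which, whp, each node has $O(d+\log^3(n)/\varepsilon)$ later neighbors.

### 2.2 Problem Definitions

Fix $r\ge1$. For a family $\mathcal F$ of $r$-subsets of $V$, the *support* of an $r$-set $R$ is
$$\operatorname{supp}_{\mathcal F}(R)=\#\{w\notin R:\ R\subseteq N(w)\text{ and }R-u+w\in\mathcal F\text{ for all }u\in R\}.$$

**Definition 2.5 (Nucleus number and trussness).** Let $\tau(R)=\max_{\mathcal F\ni R}\ \min_{R'\in\mathcal F}\operatorname{supp}_{\mathcal F}(R')$.

Removing the non-cliques from $\mathcal F$ does not change the support of any clique. So on cliques, $\tau$ is the usual $(r,r+1)$-nucleus number. It is the core number for $r=1$ and the trussness for $r=2$ (some authors add $2$). We take $r=2$ unless stated otherwise. Every edge has $\tau(e)\le d$.

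A private algorithm cannot list the edges, so it publishes a value for every pair.

**Definition 2.6 (Approximation).** A table $\hat\tau$ is a $(\phi,\zeta)$-approximation if $\tau(e)-\zeta\le\hat\tau(e)\le\phi\,\tau(e)+\zeta$ for every edge $e$.

The procedure **Peel** starts with the family $\mathcal F_1$ of all $r$-sets. In step $i$ it obtains an estimate $a_i(R)$ of $\operatorname{supp}_{\mathcal F_i}(R)$ for every $R\in\mathcal F_i$. It removes a set $R_i$ of smallest estimate and puts $\hat\tau(R_i)=\max_{j\le i}a_j(R_j)$.

**Lemma 2.7.** Let $f_-$ and $f_+$ be nondecreasing. Suppose that every estimate of a support $v$ lies in $[f_-(v),f_+(v)]$. Then $f_-(\tau(R))\le\hat\tau(R)\le f_+(\tau(R))$ for all $R$.

*Proof.* Let $R=R_i$, and let $\mathcal F$ attain the maximum in Definition 2.5. If $R_j$ is the first member of $\mathcal F$ to be removed, then $j\le i$ and $\mathcal F\subseteq\mathcal F_j$. Hence $a_j(R_j)\ge f_-(\tau(R))$.

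Conversely, for every $j\le i$ we have $R\in\mathcal F_j$, so some $R'\in\mathcal F_j$ has support at most $\tau(R)$. Hence $a_j(R_j)\le a_j(R')\le f_+(\tau(R))$. ∎

## 3 Central Truss Decomposition with Relative Error

We work in a more general setting. The input $x$ is a bit matrix with $n\ge2$ rows $x_w\in\{0,1\}^m$. A *query* is a function
$$q(x)=\sum_{w=1}^n q_w(x_w),\qquad q_w:\{0,1\}^m\to[0,1].$$
An *analyst* is a known deterministic algorithm that asks $Q$ queries, each of which may depend on the earlier answers. Peel is an analyst, because whether $w$ counts toward $\operatorname{supp}_{\mathcal F}(R)$ depends only on row $w$ of $A$.

### 3.1 Algorithm Description

A *model* is a distribution $P$ on bit matrices with independent rows. The bits within a row may be dependent. To *run the analyst on $P$*, answer each query $q$ with $\mathbb E_P[q]$. Let $q^P_1,\dots,q^P_Q$ be the queries asked in this run.

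The algorithm privately selects a model that answers its own queries accurately. Models are built by two operations, both of which keep the rows independent. Let $B=nm$.

**Tilting** by a query $q$ and a real $\gamma$ replaces $P(y)$ with $P(y)e^{\gamma q(y)}/\mathbb E_P[e^{\gamma q}]$. If $P$ answers $q$ badly, a suitable tilt greatly raises the likelihood of the true input.

**Smoothing** flips each bit independently with probability $\nu=1/(2B)$. It makes the log-likelihood insensitive to any one bit, however many tilts came before, and it lowers each likelihood by at most half.

> **Algorithm 1: TiltSmooth** (input $x$, analyst, $\varepsilon$, failure probability $\beta$)
>
> 1. Let $\Gamma=\{\pm2^{-i}:0\le i\le\lceil\log_2n\rceil\}$. A *move* is a pair $(j,\gamma)\in[Q]\times\Gamma$. Set $M=Q|\Gamma|$, $\kappa=\varepsilon/(2\ln(2B))$, and $\ell=B+\lceil\log_2(2/\beta)\rceil$.
> 2. Define a model $P_\sigma$ for each sequence $\sigma$ of at most $\ell$ moves. The empty sequence has the uniform model. Appending $(j,\gamma)$ to $\sigma$ tilts $P_\sigma$ by $q_j^{P_\sigma}$ and $\gamma$, and then smooths it.
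> 3. Sample $\sigma$ with probability proportional to $W_x(\sigma)=(2M)^{-|\sigma|}P_\sigma(x)^\kappa$.
> 4. Output the run of the analyst on $P_\sigma$.

### 3.2 Theoretical Analysis

*Computational Cost.* For Peel with fixed $r$, enumerating the sequences and their row distributions takes $2^{\mathrm{poly}(n)}$ real arithmetic operations.

*Privacy Guarantees.* Only Step 3 reads the input.

**Lemma 3.1.** Algorithm 1 is $\varepsilon$-DP with respect to changing one bit of $x$.

*Proof.* Smoothing a distribution $P$ gives $x$ the probability
$$\sum_yP(y)\,\nu^{\|x-y\|_1}(1-\nu)^{B-\|x-y\|_1}.\tag{2}$$
Changing one bit of $x$ changes each term by a factor of at most $(1-\nu)/\nu\le2B$. Every $P_\sigma$ is uniform or ends with a smoothing step. So each weight $W_x(\sigma)$ changes by a factor of at most $(2B)^\kappa=e^{\varepsilon/2}$, and so does the sum of the weights. ∎

*Approximation Guarantees.* The usual analysis of the exponential mechanism pays for the logarithm of the number of candidates, which is far too large here. We instead compare each inaccurate sequence with an extension of it by one move.

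**Theorem 3.2.** With probability at least $1-\beta$, every query $q$ in the output of Algorithm 1 receives an answer $\mu$ with
$$|\mu-q(x)|\le5\sqrt{s\,q(x)}+13s,\qquad\text{where } s=\ln2+\frac{2\ln(2B)\ln(4M/\beta)}{\varepsilon}.$$

*Proof.* Call $\sigma$ *improvable* if there is a move $(j,\gamma)$ such that $q=q_j^{P_\sigma}$ and $\mu=\mathbb E_{P_\sigma}[q]$ satisfy
$$\gamma(q(x)-\mu)-\gamma^2\mu>s.\tag{3}$$

*Improvable sequences shorter than $\ell$ are unlikely.* For $u\in[0,1]$, convexity gives $e^{\gamma u}\le1+u(e^\gamma-1)$. The rows are independent and $|\gamma|\le1$, so
$$\ln\mathbb E_{P_\sigma}[e^{\gamma q}]\le\mu(e^\gamma-1)\le\mu(\gamma+\gamma^2).$$
A tilt satisfying (3) therefore multiplies the probability of $x$ by at least $e^s$. By the term $y=x$ of (2), smoothing then multiplies it by at least $(1-\nu)^B\ge1/2$. So the extended sequence $\sigma'$ satisfies
$$W_x(\sigma')\ge\frac{(e^s/2)^\kappa}{2M}\,W_x(\sigma)=\frac2\beta\,W_x(\sigma).$$
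Choose one such $\sigma'$ for each improvable $\sigma$ with $|\sigma|<\ell$. This map is injective, since deleting the last move recovers $\sigma$. These sequences thus carry at most a $\beta/2$ fraction of the total weight.

*Sequences of length $\ell$ are unlikely.* Their total weight is at most $M^\ell(2M)^{-\ell}=2^{-\ell}$. The empty sequence has weight $2^{-\kappa B}\ge2^{-B}$. So they too have probability at most $\beta/2$.

*Sequences that are not improvable are accurate.* Fix a query of the run, and write $v=q(x)$. Since (3) fails for both signs, $|v-\mu|\le s/\gamma+\gamma\mu$ for every positive $\gamma\in\Gamma$.

If $\mu\le s$, take $\gamma=1$. Otherwise take the power of two with $\gamma\le\sqrt{s/\mu}<2\gamma$, which is in $\Gamma$ because $s\ge1$ and $\mu\le n$. In both cases
$$|v-\mu|\le3\sqrt{s\mu}+2s.$$
Since $3\sqrt{s\mu}\le\mu/2+9s/2$, this gives $\mu\le2v+13s$. Substituting that bound into the last display proves the theorem. ∎

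**Theorem 3.3.** For every fixed $r$, there is an exponential-time $\varepsilon$-edge DP algorithm that, whp, satisfies
$$|\hat\tau(R)-\tau(R)|=O\big(\sqrt{\tau(R)\Lambda}+\Lambda\big)\quad\text{for all $r$-sets }R.$$
For every $\eta\in(0,1]$, rescaling its output gives a $(1+\eta,O(\Lambda/\eta))$-approximation.

*Proof.* Run Algorithm 1 on $x=A$ with the analyst Peel, parameter $\varepsilon/2$, and $\beta=n^{-c}$. An edge changes two bits, so Lemma 3.1 gives $\varepsilon$-edge DP.

Peel asks at most $n^{2r}$ queries, so $s=O(\Lambda)$. The answers are nonnegative. By Theorem 3.2, Lemma 2.7 applies with the nondecreasing functions
$$f_-(v)=\max\{0,\,v-5\sqrt{sv}-13s\},\qquad f_+(v)=v+5\sqrt{sv}+13s.$$
For the last claim, use $5\sqrt{sv}\le\eta v/3+O(s/\eta)$ and divide the output by $1-\eta/3$. ∎

## 4 Polynomial-Time Truss Decomposition using Degree and Degeneracy

In this section $\eta$ is a constant. We give two local algorithms and one central algorithm.

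### 4.1 Algorithm Description

**Setup.** Compute the ordering of Lemma 2.4, and let $N^+(u)$ be the set of later neighbors of $u$. As in [19], each node releases its noisy out-degree and degree. Taking maxima and adding $O(\log(n)/\varepsilon)$ gives public positive integers $D$ and $\widetilde\Delta$. Whp,
$$d\le\max_u|N^+(u)|\le D=\widetilde O(d),\qquad \Delta\le\widetilde\Delta=\widetilde O(\Delta).$$
Every algorithm below clips its final output to $[0,D]$.

The first two algorithms peel in batches, and differ only in how they estimate supports.

> **Algorithm 2: BatchPeel**
>
> 1. Choose $\psi>0$ with $3(1+\psi)^2=3+\eta$. Let $\mathcal F$ contain all pairs.
> 2. For $\theta=1,(1+\psi),(1+\psi)^2,\dots$, up to the first value that is at least $n$, repeat the following $\lceil\log_{1+\psi}n^2\rceil$ times. Estimate $\operatorname{supp}_{\mathcal F}$ for all pairs. Remove each pair whose estimate is below $\theta$, and give it the value $\theta$.
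> 3. Give the remaining pairs the last value of $\theta$.

**(a) Local sketches.** The coordinator publishes fresh random functions $h:V\to[\widetilde\Delta]$ and $g:V\to\{\pm1\}$. Each node $u$ releases a noisy CountSketch [2] of its surviving edges:
$$S_u(c)=\sum_{w\in N(u):\ uw\in\mathcal F,\ h(w)=c}g(w)+L_{u,c},\qquad c\in[\widetilde\Delta].$$
The $L_{u,c}$ are independent Laplace variables of scale $1/\varepsilon_0$, where $\varepsilon_0=\Theta(\varepsilon/\log^3n)$. The estimate for $uv$ is the median of $\langle S_u,S_v\rangle$ over $\Theta(\log n)$ independent repetitions.

**(b) Central estimates from the ordering.** Truncate each list $N^+(u)$ to $D$ items. For $u$ earlier than $v$, split the support of $uv$ according to the position of the common neighbor $w$.

- If $w$ precedes $u$, then $u,v\in N^+(w)$. Release these counts for all pairs with the Gaussian mechanism.
- If $w$ follows $u$, then $w\in N^+(u)$. Release a fresh RR matrix $\hat A$. Then ask PMW, run on $N^+(u)$, the query $q(w)=\hat A_{vw}\mathbf 1[uw,vw\in\mathcal F]$, suitably scaled.

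**(c) Local peeling with factor 1.** The third algorithm runs Peel itself. Each node $u$ maintains one PMW instance on $N(u)$, with length $\widetilde\Delta$. Each node also draws $O(\log n)$ independent RR copies of its row. It publishes one copy at once and keeps the others secret, one for each length of a dyadic interval of steps.

The published copy estimates $|N(u)\cap N(v)|$ through the query $q(w)=\hat A_{vw}$ to $u$. For a dyadic interval $I$, let $\chi_{I,u,v}(w)$ indicate that the pair $vw$ was removed during $I$ while the pair $uw$ was still present. Put
$$k_I(u,v)=\sum_{w\in N(u)}\chi_{I,u,v}(w)A_{vw}.$$
When $I$ ends, each node $v$ reveals, from the copy for length $|I|$, its entries for the pairs removed during $I$. The query $q(w)=\chi_{I,u,v}(w)\hat A_{vw}$ to $u$ then estimates $k_I(u,v)$. The coordinator combines these estimates through the identity
$$\operatorname{supp}_{\mathcal F_i}(uv)=|N(u)\cap N(v)|-\sum_I\big(k_I(u,v)+k_I(v,u)\big),\tag{4}$$
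where $I$ ranges over the dyadic decomposition of $\{1,\dots,i-1\}$.

### 4.2 Theoretical Analysis

*Communication Cost.* Algorithm (a) takes $O(\log^2n)$ rounds, and each node sends $\widetilde O(\Delta)$ numbers whp. Algorithm (c) takes $O(n^2)$ rounds. All three run in polynomial time.

*Privacy Guarantees.* The setup uses half of the budget.

In (a), an edge changes one coordinate of each endpoint's sketch by at most $1$. Each node releases $O(\log^3n)$ sketches, so composition applies.

In (b), an edge replaces at most one item of one truncated list. It thus affects one PMW instance, and the counts given Gaussian noise have $\ell_2$-sensitivity at most $\sqrt{2D}$. Divide the budget evenly among the Gaussian, RR and PMW releases of the $O(\log^2n)$ batches.

In (c), a node's messages are a post-processing of its RR copies and its PMW interaction. Give these together a budget of $(\varepsilon/4,\delta/4)$. To compare neighboring graphs, change one endpoint's list at a time and treat all other nodes as part of the adversary. This costs at most $(\varepsilon/2,\delta)$.

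*Approximation Guarantees.* We first analyze the batching.

**Lemma 4.1.** If every support estimate has error at most $\xi$, where $\xi\ge1$, then Algorithm 2 returns a $(3+\eta,2\xi)$-approximation.

*Proof.* Fix an edge $e$ and let $t=\tau(e)$. Take a family attaining $\tau(e)$ in Definition 2.5. Its first removed member has estimate at least $t-\xi$, so $e$ is not removed while $\theta\le t-\xi$. If $e$ is never removed, its value is at least $n$. Hence $\hat\tau(e)\ge t-\xi$.

For the upper bound, charge each triangle to the first of its edges that Peel removes when run with exact supports. By Lemma 2.7, this edge has the least trussness in the triangle, and each edge $e'$ is charged at most $\tau(e')$ times.

At the start of a batch, let $Z$ be the set of edges in $\mathcal F$ of trussness at most $t$. A surviving triangle that meets $Z$ is charged to an edge of $Z$. There are thus at most $t|Z|$ such triangles, and the supports of the edges of $Z$ sum to at most $3t|Z|$.

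If $\theta>3(1+\psi)t+\xi$, then at most $|Z|/(1+\psi)$ edges of $Z$ survive the batch. So $Z$ is emptied at the first such threshold, if there is one. In either case $\hat\tau(e)\le(1+\psi)(3(1+\psi)t+\xi)$. ∎

**Theorem 4.2.** For constant $\eta$ and any $\delta\in(0,1)$, the following polynomial-time algorithms succeed whp:

- (a) an $\varepsilon$-LEDP $\big(3+\eta,\widetilde O(\min\{d,\sqrt\Delta\})\big)$-approximation;
- (b) an $(\varepsilon,\delta)$-edge DP $\big(3+\eta,\widetilde O(\sqrt d)\big)$-approximation;
- (c) an $(\varepsilon,\delta)$-LEDP $\big(1,\widetilde O(\min\{d,\sqrt\Delta\})\big)$-approximation.

*Proof.* Condition on a successful setup. Clipping preserves any $(\phi,\zeta)$ guarantee and also bounds the error by $D$. So in (a) and (c) it suffices to prove additive error $\widetilde O(\sqrt\Delta)$.

(a) Condition on $\mathcal F$. For $u\ne v$, the noiseless sketches have an inner product with mean $\operatorname{supp}_{\mathcal F}(uv)$ and variance at most $2\Delta^2/\widetilde\Delta$. Each has expected squared norm at most $\Delta$. The noise therefore keeps the mean and adds at most $4\Delta/\varepsilon_0^2+4\widetilde\Delta/\varepsilon_0^4$ to the variance. By the Chebyshev and Chernoff bounds, all medians have error $\widetilde O(\sqrt\Delta)$ whp. Apply Lemma 4.1.

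(b) No list loses an item to truncation. The Gaussian and PMW errors are $\widetilde O(\sqrt D)$. Given $\mathcal F$, the RR error of a query is a sum of at most $D$ independent centered terms of magnitude $\widetilde O(1)$. By Hoeffding's inequality it is also $\widetilde O(\sqrt D)$. Apply Lemma 4.1.

(c) The RR entries revealed at the end of $I$ have not been used before, so they are independent of the history that determines $\chi_{I,u,v}$. By Hoeffding's inequality and Lemma 2.3, each of the $O(\log n)$ terms of (4) is estimated within $\widetilde O(\sqrt\Delta)$. Apply Lemma 2.7. ∎

## 5 Lower Bounds

Both lower bounds encode set intersections as trussness. Take a node set $U$, subsets $X,Y_1,\dots,Y_L\subseteq U$, and an integer $t\ge1$. Build a graph as follows.

- Add a node $x$ adjacent to $X$.
- For each $j$, add a node $y_j$ adjacent to $Y_j$ and to $x$.
- Add a $t$-clique $K$ joined to all of $U\cup\{x\}$.
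- Add a $t$-clique $K'$ joined to all of $U\cup\{y_1,\dots,y_L\}$.
- Pad with isolated nodes up to $n$ nodes.

**Lemma 5.1.** In this graph, $\min\{t,|X\cap Y_j|\}\le\tau(xy_j)\le|X\cap Y_j|$.

*Proof.* The common neighbors of $x$ and $y_j$ are exactly $X\cap Y_j$, which gives the upper bound. For the lower bound, take $xy_j$ together with the cliques $K\cup\{x,w\}$ and $K'\cup\{y_j,w\}$ for all $w\in X\cap Y_j$. Every edge of these cliques lies in at least $t$ triangles. ∎

### 5.1 Central Model

**Theorem 5.2.** There is a constant $c\in(0,1]$ such that the following holds for large $n$ with $\Lambda\le n^{1/10}$. Consider $\varepsilon$-edge DP algorithms that succeed with probability $2/3$ on every $n$-node graph.

1. For every $\phi$, a $(\phi,\zeta)$-approximation needs $\zeta\ge c\Lambda$.
2. For $\Lambda\le T\le n^{1/10}$, no such algorithm has error at most $c\sqrt{T\Lambda}$ on all edges of trussness at most $T$.
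3. If $\Lambda/\eta^2\le n^{1/10}$, a $(1+\eta,\zeta)$-approximation needs $\zeta=\Omega(\Lambda/\eta)$.

*Proof.* Let $L=\lfloor\sqrt n\rfloor$ and $b=\lfloor\ln(n)/(12\varepsilon)\rfloor$. We choose an integer $k\le n^{1/10}$ below.

A random $k$-subset of $[L]$ meets a given one in more than $k/2$ elements with probability at most $2^k(k/L)^{k/2}\le n^{-k/6}$. A greedy choice thus gives a family $\mathcal C$ of at least $n^{k/6}$ such sets, with pairwise intersections at most $k/2$.

Let $U$ consist of $L$ groups of $b$ nodes, and set $t=kb$. Choose $J_1,\dots,J_L\subseteq[L]$ independently and uniformly, and let $Y_j$ be the union of the groups indexed by $J_j$. Let $G_S$ be the graph in which $X$ is the union of the groups indexed by $S$. It fits in $n$ nodes. For $S\in\mathcal C$, Lemma 5.1 gives $\tau(xy_j)=b|S\cap J_j|$.

Each such $G_S$ is $kb$ edges away from $G_\emptyset$. If the sets of successful outputs for the graphs $G_S$ were pairwise disjoint, group privacy would give the contradiction
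$$1\ge\tfrac23|\mathcal C|e^{-\varepsilon kb}\ge\tfrac23n^{k/12}>1.$$

To obtain disjointness, suppose a uniform $J$ *separates* each ordered pair $S\ne S'$ with probability at least $n^{-1/5}$, in a sense specified below. There are at most $n^k$ ordered pairs, and $n^k\exp(-Ln^{-1/5})<1$. So we can fix $J_1,\dots,J_L$ such that every pair is separated by some $J_j$.

For part 1, take $k=\lfloor\frac1{10}\log_2n\rfloor$. Say that $J$ separates the pair if $J\cap(S\cup S')=S\setminus S'$. This has probability at least $4^{-k}\ge n^{-1/5}$. The corresponding edge has trussness $0$ in $G_{S'}$ and at least $kb/2$ in $G_S$. Hence $\zeta\ge kb/4=\Omega(\Lambda)$.

For part 2, take $k=\lfloor T/b\rfloor\ge\ln n$ and $u=\lfloor\frac1{10}\sqrt{k\ln n}\rfloor$. Say that $J$ separates the pair if $|J\cap S|-|J\cap S'|\ge u$. With $h=|S\setminus S'|\ge k/2$, this difference is distributed as $\mathrm{Bin}(2h,\frac12)-h$. For integers $0\le u\le h/4$, we have [1, Proposition 7.3.2]
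$$\Pr[\mathrm{Bin}(2h,\tfrac12)\ge h+u]\ge\tfrac1{15}e^{-8u^2/h}.$$
Here the right side is at least $n^{-0.16}/15\ge n^{-1/5}$. The two trussness values are at most $T$ and differ by at least $bu=\Omega(\sqrt{T\Lambda})$. So the error is at least $bu/2$.

For part 3, part 1 suffices if $\eta>c/2$. Otherwise apply part 2 with $T=c^2\Lambda/(4\eta^2)$. This gives $\zeta\ge c\sqrt{T\Lambda}-\eta T=c^2\Lambda/(4\eta)$. ∎

### 5.2 Local Model

Now take $U=[N]$ and a single node $y$ with neighbor set $Y$ in $U$. From here on, $X_i$ and $Y_i$ denote the membership bits of $i$. We compare two input distributions with independent coordinates. In both, $Y_i$ is uniform, and $X_i$ is uniform given $Y_i=0$. Given $Y_i=1$:

- under $\mathsf P$, we set $X_i=0$, so the sets are disjoint;
- under $\mathsf Q$, we set $X_i=1$ with probability $z/(1+z)$, where $z\in(0,1]$.

**Lemma 5.3 (Private gap disjointness).** There is an absolute constant $C$ such that the transcript $\Pi$ of every $(1,\delta)$-LEDP protocol satisfies
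$$\mathrm{KL}(\mathsf P_\Pi\,\|\,\mathsf Q_\Pi)\le N(Cz^2+48z\delta).$$

*Proof.* The joint laws of $(X,Y,\Pi)$ have the same divergence as the inputs, namely $\frac N2\ln(1+z)$. By the chain rule,
$$\mathrm{KL}(\mathsf P_\Pi\|\mathsf Q_\Pi)\le\mathrm{KL}(\mathsf P_{Y\Pi}\|\mathsf Q_{Y\Pi})\le\frac{Nz}2-\sum_{i=1}^ND_i,\tag{5}$$
where
$$D_i=\mathbb E_{\mathsf P}\,\mathrm{KL}\big(\mathsf P_{X_i\mid\Pi,Y,X_{<i}}\,\big\|\,\mathsf Q_{X_i\mid\Pi,Y,X_{<i}}\big).$$
We show that each $D_i$ is almost $z/2$.

*Isolating a coordinate.* Node $x$ sees $X$, node $y$ sees $Y$, and node $j\in U$ sees $(X_j,Y_j)$. By (1), a fixed transcript $\pi$ has probability $F(X)F'(Y)\prod_jh_j(X_j,Y_j)$ for some nonnegative functions.

Fix $i$ and write $\omega=(\pi,X_{<i},Y_{>i})$. For $\mathsf R\in\{\mathsf P,\mathsf Q\}$, as a function of $a$,
$$\mathsf R(X_i=a\mid\pi,Y,X_{<i})\ \propto\ \mathsf R(a\mid Y_i)\,h_i(a,Y_i)\,f^{\mathsf R}_\omega(a),\tag{6}$$
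where
$$f^{\mathsf R}_\omega(a)=\sum_{X_{>i}}F(X_{<i},a,X_{>i})\prod_{j>i}\mathsf R(X_j\mid Y_j)\,h_j(X_j,Y_j).$$
The key point is that $f^{\mathsf R}_\omega$ does not depend on $Y_{\le i}$.

Let $p_{ab}(\omega)$ be the probability of $\omega$ when $(X_i,Y_i)$ is set to $(a,b)$ and the other coordinates follow $\mathsf P$. Summing over $X_{>i}$ and $Y_{<i}$ shows that, for some function $g_\omega$,
$$p_{ab}(\omega)=f^{\mathsf P}_\omega(a)\,g_\omega(b)\,h_i(a,b).\tag{7}$$

*Using privacy.* Call $\omega$ *good* if the four numbers $p_{ab}(\omega)$ are positive and within a factor $15$ of each other. By group privacy, any two of the four laws satisfy $p(\mathcal E)\le e^2p'(\mathcal E)+4\delta$ for all events $\mathcal E$. Taking $\mathcal E=\{p>15p'\}$ gives $p(\mathcal E)\le8\delta$.

Any $\omega$ that is not good and has $p_{11}(\omega)>0$ lies in one of these twelve events, with $p$ the largest of the four laws at $\omega$. Hence
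$$\sum_{\omega\text{ good}}p_{11}(\omega)\ge1-96\delta.\tag{8}$$

*The contribution of a good $\omega$.* By (7), both values of $f^{\mathsf P}_\omega$ are positive. So are both values of $f^{\mathsf Q}_\omega$, since $\mathsf Q$ has full support. Define
$$e^\lambda=\frac{f^{\mathsf Q}_\omega(1)f^{\mathsf P}_\omega(0)}{f^{\mathsf Q}_\omega(0)f^{\mathsf P}_\omega(1)},\qquad u=\min\{|\lambda|,1\},\qquad\rho=\frac{p_{11}}{p_{01}}\le15.$$
We apply (6) and (7) to the two values of $Y_i$.

If $Y_i=1$, the conditional odds of $X_i=1$ are $0$ under $\mathsf P$ and $z\rho e^\lambda$ under $\mathsf Q$. Since $e^\lambda\ge1-u$, the conditional divergence is
$$\ln(1+z\rho e^\lambda)\ge z\rho(1-u)-\tfrac12z^2\rho^2.$$
This case has weight $\mathsf P(\omega,Y_i=1)=p_{01}/2$.

If $Y_i=0$, the odds are $p_{10}/p_{00}$ under $\mathsf P$ and $e^\lambda p_{10}/p_{00}$ under $\mathsf Q$. Put $\alpha=p_{10}/(p_{00}+p_{10})\in[\frac1{16},\frac{15}{16}]$. The conditional divergence is $\ln(1-\alpha+\alpha e^\lambda)-\alpha\lambda$. This function of $\lambda$ is convex and vanishes at $0$ together with its derivative. Its second derivative on $[-1,1]$ is at least a positive absolute constant. It is therefore at least $c_1u^2$ for an absolute $c_1>0$. This case has weight $(p_{00}+p_{10})/4\ge p_{01}/30$.

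Thus $\omega$ contributes to $D_i$ at least
$$\frac{p_{01}}2\Big(z\rho-15zu-113z^2+\frac{c_1}{15}u^2\Big)\ \ge\ \frac z2\,p_{11}-Cz^2p_{01},$$
where we minimized over $u$. All other $\omega$ contribute nonnegative amounts. By (8), $D_i\ge z/2-48z\delta-Cz^2$. Substituting into (5) completes the proof. ∎

**Theorem 5.4.** There are absolute constants $c,d_0>0$ such that the following holds. Let $d_0\le d\le\Delta<n$, $\varepsilon\le1$, $\delta\le n^{-1/2}$, and $\phi\ge1$. Suppose an $(\varepsilon,\delta)$-LEDP algorithm, with any number of rounds, returns a $(\phi,\zeta)$-approximation with probability $2/3$ on every $n$-node graph of degeneracy at most $d$ and maximum degree at most $\Delta$. Then $\zeta\ge c\min\{d,\sqrt\Delta\}$.

*Proof.* Let $N=\lfloor\Delta/2\rfloor$ and $z=c_2/\sqrt N$, where $c_2>0$ is a constant with $Cc_2^2+48c_2\le1/50$. By Lemma 5.3 and Pinsker's inequality, the transcript laws under $\mathsf P$ and $\mathsf Q$ have total variation distance at most $1/10$.

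Let $t=\lfloor c_3\min\{d,\sqrt\Delta\}\rfloor$. Under $\mathsf Q$, the size $|X\cap Y|$ is binomial with mean at least $c_2\sqrt N/4$. For small enough $c_3$ and then large enough $d_0$, we have $t\ge1$, $2t+2\le d/2$, and $\mathsf Q(|X\cap Y|\ge t)\ge0.95$.

The set $U$ is independent, and only $2t+2$ other nodes have edges. So the graph has degeneracy at most $2t+2\le d$. It has $N+2t+2\le\Delta$ non-isolated nodes, so it meets the degree bound as well.

By Lemma 5.1, $\tau(xy)=0$ always under $\mathsf P$, while $\tau(xy)\ge t$ with probability at least $0.95$ under $\mathsf Q$. Suppose $\zeta<t/2$. Then the event $\hat\tau(xy)>t/2$ has probability at most $1/3$ under $\mathsf P$ and at least $2/3-0.05$ under $\mathsf Q$. This contradicts the bound on total variation distance. ∎

## 6 Conclusion

For constant $\varepsilon$ and any constant factor above $3$, the optimal additive error of purely private truss decomposition on general graphs is $\Theta(\log^2n)$ with a curator and $\widetilde\Theta(\sqrt n)$ without one. Core decomposition has no such gap. In the local model, the maximum degree governs the worst-case error, and degeneracy contributes only the trivial bound $\tau\le d$.

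Three questions remain open. Can the central bound be attained in polynomial time? Can the local bound be attained under pure privacy with a factor of at most $3$? How accurately can the maximum trussness alone be estimated locally?

## References

[1] J. Matoušek and J. Vondrák. *The Probabilistic Method.* Lecture notes, 2008.

[2] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[3] X. Chen and P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038.

[4] J. Cohen. Trusses: Cohesive subgraphs for social network analysis. Technical report, 2008.

[5] L. Dhulipala, G. Z. Li, and Q. C. Liu. Near-optimal differentially private k-core decomposition. arXiv:2312.07706.

[6] L. Dhulipala, Q. C. Liu, S. Raskhodnikova, J. Shi, J. Shun, and S. Yu. Differential privacy from locally adjustable graph algorithms. FOCS 2022; arXiv:2211.10887.

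[7] T. Eden, Q. C. Liu, S. Raskhodnikova, and A. Smith. Triangle counting with local edge differential privacy. ICALP 2023.

[8] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. Preprint, 2026 (cited from memory).

[9] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva. PREM: Privately answering statistical queries with relative error. COLT 2025.

[10] B. Ghazi, R. Kumar, P. Manurangsi, and T. Steinke. Algorithms with more granular differential privacy guarantees. ITCS 2023.

[11] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. STOC 2019.

[12] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[13] M. Hardt and K. Talwar. On the geometry of differential privacy. STOC 2010.

[14] M. Henzinger, A. R. Sricharan, and L. Zhu. Tighter bounds for local differentially private core decomposition and densest subgraph. arXiv:2402.18020.

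[15] Q. Hillebrand, V. Suppakitpaisarn, and T. Shibuya. Cycle counting under local differential privacy for degeneracy-bounded graphs. arXiv:2409.16688.

[16] J. Imola, T. Murakami, and K. Chaudhuri. Locally differentially private analysis of graph statistics. USENIX Security 2021.

[17] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. FOCS 2010.

[18] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[19] P. Mundra, C. Papamanthou, J. Shun, and Q. C. Liu. Practical and accurate local edge differentially private graph algorithms. arXiv:2506.20828.

[20] A. Nikolov and J. Ullman. Open problem: Optimal query release for pure differential privacy. DifferentialPrivacy.org, 2021.

[21] A. E. Sarıyüce, C. Seshadhri, A. Pınar, and Ü. V. Çatalyürek. Finding the hierarchy of dense subgraphs using nucleus decompositions. WWW 2015.

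[22] J. Shi, L. Dhulipala, and J. Shun. Parallel algorithms for hierarchical nucleus decomposition. SIGMOD 2024.

[23] Y.-X. Wang, S. E. Fienberg, and A. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. ICML 2015.
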